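# Limits of Reducing Implication to θ-subsumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that generalizes a clause under $\theta$-subsumption may overlook clauses that imply it. The established remedy is to replace the clause by a complete expansion, which is an equivalent clause that is $\theta$-subsumed by all its generalizations under implication. Some clauses need no expansion, some have a complete expansion, and some have none.

We prove that these cases have no effective characterization. From a counter machine we compute a clause with the following property. If the machine does not halt, every clause that implies it $\theta$-subsumes it. If the machine halts, the set of clauses that imply it is undecidable. We also show that the generalizations of a single clause can encode any finitely presented group. The clause has a complete expansion exactly when the group is finite, and its set of generalizations is Turing equivalent to the word problem of the group. Hence every recursively enumerable degree is the degree of the set of generalizations of one clause.

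## 1. Introduction

This paper asks for which clauses generalization under implication can be reduced to generalization under $\theta$-subsumption. In Inductive Logic Programming a hypothesis is required to imply the examples, but hypotheses are usually constructed with Plotkin's (1970) technique for $\theta$-subsumption. The two relations differ on recursive clauses.

Idestam-Almquist (1995) proposed to remove the difference by transforming the example. Take the clauses

$$\begin{aligned} C &= (\ p(f(y)) \leftarrow p(y)\ ),\\ D &= (\ p(f^2(x)) \leftarrow p(x)\ ), \text{ and}\\ E &= (\ p(f^2(x)),\ p(f(y)) \leftarrow p(x),\ p(y)\ ).\end{aligned}$$

Here $C$ implies $D$ without $\theta$-subsuming it, and is called a *proper indirect root* of $D$. The clause $E$ is equivalent to $D$, and every clause that implies $D$ $\theta$-subsumes $E$. It is a *complete expansion* of $D$. A clause without proper indirect roots, such as $E$, is called *self-saturated*.

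Several facts about these notions are known. A clause is self-saturated if no predicate symbol occurs in it with both signs (Gottlob, 1987). Some clauses have no complete expansion (Muggleton & Page, 1994). Idestam-Almquist (1995) therefore introduced T-implication, in which variables are instantiated from a finite term set, and showed that the reduction is always possible for this relation. For function-free clauses the approximation loses nothing (Nienhuys-Cheng & de Wolf, 1996). Implication is undecidable when both clauses vary (Schmidt-Schauss, 1988; Marcinkowski & Pacholski, 1992), and also for a fixed implying clause (Marcinkowski, 1994).

In learning, however, it is the implied clause that is given. We write $\mathrm{Gen}(D)$ for the set of clauses that imply $D$. The results above do not say how complicated this set can be, or whether one can recognize the examples for which $\theta$-subsumption or expansion suffices. We answer both questions.

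1. From a finite presentation of a group $G$ one can compute a clause $D_G$ such that $\mathrm{Gen}(D_G)$ is Turing equivalent to the word problem of $G$, and $D_G$ has a complete expansion if and only if $G$ is finite (Theorem 11).

2. From a two-counter machine $\mathcal M$ one can compute a clause $D_{\mathcal M}$ that is self-saturated if $\mathcal M$ does not halt, while $\mathrm{Gen}(D_{\mathcal M})$ is $\Sigma^0_1$-complete if $\mathcal M$ halts (Theorem 19).

So no algorithm separates even the two extreme cases, in which $\theta$-subsumption finds every generalization and in which no algorithm recognizes them.

An undecidability proof for implication has to analyze only the clauses that it constructs. Our theorems require control over *all* clauses that imply the given one, and most of the work goes into this.

Some of our tools have precedents. Packing several rules into one clause by auxiliary variables is familiar from Schmidt-Schauss (1988) and from Gottlob and Papadimitriou (2003). Lemma 17 is a simple case of the duality for trees of Nešetřil and Tardif (2000). Larrauri (2025) encodes grids in power-like structures to obtain undecidability results for promise constraint satisfaction.

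Section 2 develops a class of clauses whose generalizations can be described exactly. Section 3 applies it to groups, and section 4 to machines. Section 5 summarizes the results and lists what remains open. We use the standard terminology of first-order clausal logic without equality.

## 2. Describing All Generalizations of a Clause

We first restate the existence of complete expansions in terms of Herbrand models. We then introduce the construction on which both main theorems rest.

### 2.1 Patterns and Expansions

A clause is a finite set of literals. We write $C\preceq D$ if $C\theta\subseteq D$ for some substitution $\theta$, and $C\Rightarrow D$ if $C$ implies $D$.

**Definition** An *or-introduction* replaces a clause $F$ in a set of clauses by $F\cup\{L\}$ and $F\cup\{\overline L\}$, for some literal $L$. An *expansion* of $D$ is a least general generalization under $\theta$-subsumption (LGG$\theta$) of a set obtained from $\{D\}$ by finitely many or-introductions. An expansion $E$ is *complete* if $C\preceq E$ for all $C\in\mathrm{Gen}(D)$.

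Every expansion of $D$ is equivalent to $D$ (Idestam-Almquist, 1995, Theorem 23).

It is convenient to work with complements. Let $\Delta$ be a finite consistent set of ground literals containing at least one constant. The *clause of* $\Delta$ is obtained by complementing the literals and replacing the constants by distinct variables. Throughout section 2, $D$ denotes this clause. The constants of $\Delta$ are thus Skolem constants, and they never occur in clauses. We let $H$ be the set of ground terms over the symbols of $\Delta$, and $S$ the finite set of terms and subterms occurring in $\Delta$.

**Definition** A *model* is a set $J\supseteq\Delta$ of ground literals over the symbols of $\Delta$ that contains exactly one of $A$ and $\neg A$ for each ground atom $A$. The *pattern* of a clause is the set of complements of its literals. A *match* of a set of literals $Q$ in a set $X$ is a substitution $\theta$ with $Q\theta\subseteq X$. A pattern is *unavoidable* if it has a match in every model.

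**Proposition 1** *Let $Q$ be the pattern of $C$. Then $C\preceq D$ if and only if $Q$ has a match in $\Delta$, and $C\Rightarrow D$ if and only if $Q$ is unavoidable. If $Q$ is unavoidable, its positive literals have a match in $\Delta$, and so do its negative literals.*

This is Herbrand's theorem together with the lemma of Gottlob (1987), quoted as Proposition 9 by Idestam-Almquist (1995). That lemma also shows that a clause containing a symbol foreign to $D$ does not imply $D$.

A *term set* is a finite set $T$ with $S\subseteq T\subseteq H$. In the present terminology, $C$ *T-implies* $D$, written $C\Rightarrow_T D$, if the pattern of $C$ has in every model a match with values in $T$. The next lemma is an explicit form of Theorem 26 of Idestam-Almquist (1995).

**Lemma 2** *From $D$ and a term set $T$ one can compute an expansion $E_T$ of $D$ such that $C\preceq E_T$ whenever $C\Rightarrow_T D$.*

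**Proof:** Let $\mathcal A_T$ consist of the ground atoms $A\theta$, where $A$ has no constants, some instance of $A$ occurs in $\Delta$, and $\theta$ has values in $T$. This set is finite. Reading constants as variables of $D$, or-introduce on every branch every atom of $\mathcal A_T$ that does not occur in $\Delta$. Let $E_T$ be an LGG$\theta$ of the resulting clauses.

The complement of each resulting clause extends to a model and decides every atom of $\mathcal A_T$. By Proposition 1, a match of an unavoidable pattern with values in $T$ uses only these atoms. Hence if $C\Rightarrow_T D$, then $C$ $\theta$-subsumes each resulting clause, and therefore $E_T$. □

**Lemma 3** *The following are equivalent:*

*a) $D$ has a complete expansion;*

*b) for every model $J$ there is a finite set $T_J\subseteq H$ such that every unavoidable pattern has a match in $J$ with values in $T_J$;*

*c) there is a term set $T$ such that $C\Rightarrow_T D$ whenever $C\Rightarrow D$.*

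*If a complete expansion has $k$ subterms, the sets $T_J$ can be chosen with at most $k$ elements.*

**Proof:** Assume a), and let $E$ be a complete expansion. Since $E\Rightarrow D$, the pattern of $E$ has a match $\eta$ in $J$. The images under $\eta$ of the subterms of $E$ form a set $T_J$ as required in b).

Assume b). The set $T_J$ also works for every model that agrees with $J$ on the finite set $\mathcal A_{T_J}$. By propositional compactness, finitely many of the sets $T_J$ suffice for all models. Their union together with $S$ gives c).

Assume c). Then $E_T$ is a complete expansion. □

### 2.2 Frames

A predicate that occurs with both signs on compound terms gives rise to many generalizations that are hard to survey. We avoid this by writing statements as terms $t$, and recording their truth and falsity by two *positive* literals $tr(t)$ and $fa(t)$. A fixed function-free part of $\Delta$ then allows a pattern to test that one of the two holds.

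Certain function symbols of positive arity are designated *code symbols*. A *code* is a term whose outermost symbol is a code symbol.

**Definition** A *frame* consists of:

a) a finite set $\Lambda$ of ground atoms $tr(t)$ and $fa(t)$, where each $t$ is a code with no code as a proper subterm;

b) a finite set $O$ of tuples of constants, called *open*, and one further tuple of constants $\bar p\notin O$, all of the same length.

The set $\Delta$ of the frame uses six new constants $o,e,a_+,a_-,b_+,b_-$. It consists of $\Lambda$ and the following literals:

- $\neg tr(a_+)$, $\neg tr(a_-)$, $\neg fa(b_+)$ and $\neg fa(b_-)$;
- $on(c,a_+)$, $on(c,b_+)$, $\neg on(c,a_-)$ and $\neg on(c,b_-)$, for $c\in\{e,a_+,a_-,b_+,b_-\}$;
- $on(o,b_+)$ and $\neg on(o,a_-)$;
- $sel(c,c',\bar u)$ for $c,c'\in\{o,e\}$ and $\bar u\in O\cup\{\bar p\}$, with the exception of $sel(e,e,\bar p)$.

A *cover* is a set $X\supseteq\Lambda$ of atoms $tr(t)$ and $fa(t)$, with $t$ a code in $H$, that contains at least one of the two for every such code.

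Given a pattern $Q$, let $Q_c$ be the set of its positive literals $tr(t)$ and $fa(t)$ in which $t$ is not a variable. Let $Q_s$ be the set of its positive $sel$-literals, and $Q_g$ the remainder.

If $sel(v,v',\bar u)\in Q_s$, we call $v$ and $v'$ *switches* and $\bar u$ a *tuple* of $Q$. A switch $v$ is *blocked* if $Q$ includes $\{on(v,z),\neg tr(z)\}$ or $\{\neg on(v,z),\neg fa(z)\}$ for some $z$. A tuple is *active* if it occurs in a $sel$-literal whose two switches are blocked.

**Definition** A *weak solution* of $Q$ in a set $X$ is a substitution $\theta$, defined on the variables of $Q_c$ and of the tuples, that maps $Q_c$ into $X$ and every tuple into $O\cup\{\bar p\}$. It is a *solution* if it also maps every active tuple into $O$.

**Definition** A pattern $Q$ is *regular* if:

a) all arguments of literals in $Q_s\cup Q_g$ are variables;

b) no switch and no variable of $Q_g$ occurs in $Q_c$ or in a tuple;

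c) some substitution $\gamma$ maps $Q_g$ into $\Delta$, the blocked switches to $e$, and the other switches to $o$;

d) $Q$ has a weak solution in $\Lambda$.

Regularity is clearly decidable.

**Lemma 4** *Every unavoidable pattern is regular.*

**Proof:** By Proposition 1, $Q$ has no negative $sel$-literal, and a) and d) hold. In particular the arguments of the atoms in $Q_c$ are codes.

Call a predicate *minimal* in a model if it is true only where $\Delta$ requires, and *maximal* if it is false only where $\Delta$ requires. A match sends the positive literals of a minimal predicate into $\Delta$, and likewise the negative literals of a maximal predicate. We examine matches in several models, keeping $sel$ minimal in all of them.

Call the variables of $Q_c$ and of the tuples *inner*. Call a variable $z$ *bare* if $tr(z)$ or $fa(z)$ is in $Q$. Call the six new constants *special*. When $tr$ and $fa$ are minimal, a match sends bare variables to codes, switches to special constants, and inner variables to terms of neither kind. Taking $on$ first minimal and then maximal shows that the variables of $on$-literals are neither inner nor bare.

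Now let $z$ occur in $\neg tr(z)$ or $\neg fa(z)$. Make $tr$ and $fa$ minimal on codes and maximal on other terms. Then $z$ goes to a code or a special constant and no inner variable does, so $z$ is not inner. Making one of $tr,fa$ maximal and the other minimal shows that $z$ is not bare, since $Q$ contains no complementary literals. This proves b), and shows that bare variables occur only in the literals that make them bare.

For c) we need three more facts.

- Making $tr$ and $fa$ maximal shows that no variable occurs in both a $\neg tr$-literal and a $\neg fa$-literal, and that no switch occurs in either.
- Making $on$ first minimal and then maximal shows that no switch is the second argument of an $on$-literal.
- There is a model in which $on(t,t')$ holds exactly when $t'\in\{a_+,b_+\}$. So no variable is the second argument of both a positive and a negative $on$-literal.

Define $\gamma$ on the switches as prescribed, and on the bare variables by a match of the positive literals in $\Delta$. Call any other variable $z$ of $Q_g$ *positive* if it is the second argument of a positive $on$-literal. A positive $z$ is sent to $a_+$ if $\neg tr(z)\in Q$, and to $b_+$ otherwise. A non-positive $z$ is sent to $b_-$ if $\neg fa(z)\in Q$, and to $a_-$ otherwise.

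All unary literals of $Q_g$ are then mapped into $\Delta$, and so are all $on$-literals whose first argument is not an unblocked switch. If $v$ is an unblocked switch, $on(v,z)$ becomes $on(o,b_+)$ and $\neg on(v,z)$ becomes $\neg on(o,a_-)$. □

### 2.3 Solutions and Matches

A model is *total* if every term of $H$ satisfies $tr$ or $fa$ in it, and *partial* otherwise. Every total model includes a cover.

**Lemma 5** *Let $Q$ be regular.*

*a) If $\theta$ is a solution of $Q$ in $X$, then $\theta\cup\gamma$ is a match of $Q$ in $\Delta\cup X$.*

*b) For every cover $X$ there is a model $J_X$, independent of $Q$, such that every match of $Q$ in $J_X$ restricts to a solution in $X$.*

**Proof:** a) The two substitutions have disjoint domains. No literal is mapped to $sel(e,e,\bar p)$, because active tuples are mapped into $O$.

b) Interpret $tr$ and $fa$ by $X$ on codes and maximally on other terms, and make $sel$ minimal. Let $on(o,t)$ hold exactly when $tr(t)$ does. For $t'\ne o$ let $on(t',t)$ hold exactly when $t\in\{a_+,b_+\}$. This is a total model. A match cannot send a blocked switch to $o$, so it sends every active tuple into $O$. □

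**Lemma 6** *Let $Q$ be a regular pattern that has a match in every partial model. If a model $J$ contains $\neg tr(t)$ and $\neg fa(t)$, then $Q$ has a match in the set of literals of $J$ whose arguments lie in $S\cup\{t\}$, with values in $S\cup\{t\}$. It is decidable whether a regular pattern has a match in every partial model.*

**Proof:** Let $r$ fix $S$ and send all other terms to $t$. Define $J'$ by giving each atom the truth value that it has in $J$ after $r$ is applied to its arguments. Then $J'$ is a partial model, so $Q$ has a match $\theta$ in it.

In $J'$ only terms of $S$ satisfy $tr$ or $fa$. Hence the arguments and variables of $Q_c$ are mapped into $S$. All other arguments in $Q$ are variables, so $y\mapsto r(y\theta)$ is the required match.

If $t\notin S$, its internal structure plays no part in this match, and it may be treated as a new constant. So only finitely many finite sets of literals have to be tested. □

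**Definition** Let $V$ be a finite set of atoms $tr(t)$ and $fa(t)$ on codes without constants, and $\bar u$ a tuple of variables. Suppose that some substitution maps $V$ into $\Lambda$ and $\bar u$ to $\bar p$. With new variables $v,v',z,z'$, the *test pattern* of $V$ and $\bar u$ is
$$V\cup\{\,sel(v,v',\bar u),\ on(v,z),\ \neg tr(z),\ \neg on(v',z'),\ \neg fa(z')\,\}.$$

A test pattern is regular, as shown by $\gamma=\{v/e,\,v'/e,\,z/a_+,\,z'/b_-\}$, and its tuple is active.

**Lemma 7** *A test pattern is unavoidable if and only if it has a solution in every cover.*

**Proof:** By Lemma 5 it remains to find a match in each partial model $J$. Let $t$ satisfy neither $tr$ nor $fa$. Map $V$ into $\Lambda$ and $\bar u$ to $\bar p$. If $on(o,t)\in J$, map $(v,z,v',z')$ to $(o,t,e,b_-)$. Otherwise map it to $(e,a_+,o,t)$. □

## 3. Clauses from Groups

In this section we build a frame in which the covers that matter are the actions of a given group. The set $\Lambda$ holds a copy of each way in which a cover can fail to describe an action. A solution can use an open tuple by moving one of these copies to a place where the failure really occurs.

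### 3.1 The Construction

Let $G$ be given by a finite non-empty set $\Phi$ of generators, closed under formal inverses, and a finite set $R$ of relators. We assume that $R$ contains the empty word and all words $ff^{-1}$. The generators are used as unary function symbols, and a word $w$ applied to a term $t$ is written $w(t)$.

The only code symbol is the ternary symbol $eq$. Its first argument is called the *tag*. We use constants $\rho,\top,\bot$, and write $s\approx t$ for $tr(eq(\rho,s,t))$ and $s\not\approx t$ for $fa(eq(\rho,s,t))$. The *blocks* are the following sets of atoms, with their variables renamed apart:

- $W_0=\{f(x_0)\approx x_0\mid f\in\Phi\}$;
- $\{w(x)\not\approx x\}$, for each $w\in R$;
- $\{x\approx y,\ z\approx y,\ x\not\approx z\}$;
- $\{x\approx y,\ f(x)\not\approx f(y)\}$, for each $f\in\Phi$;
- $\{fa(eq(\top,x,y))\}$;
- $\{tr(eq(\bot,x,y))\}$.

List all their atoms as $A_1,\dots,A_l$, and let $c_i$ be the tag of $A_i$. Take new constants $p_1,\dots,p_l$, and a new *data constant* $\hat x$ for each variable $x$. Let $\hat A_i$ be $A_i$ with its tag replaced by $p_i$ and its variables by their data constants.

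Put $\Lambda=\{\hat A_1,\dots,\hat A_l\}$ and $\bar p=(p_1,\dots,p_l)$. To *open* a block is to replace $p_i$ by $c_i$ for all $A_i$ in that block. The set $O$ consists of the tuples obtained from $\bar p$ by opening at least one block. Let $D_G$ be the clause of this frame.

For each regular pattern $Q$ we fix a weak solution $\kappa$ in $\Lambda$. An atom of $Q_c$ has *type* $i$ if $\kappa$ maps it to $\hat A_i$. Its tag is then a variable $u$ with $u\kappa=p_i$, so atoms with the same tag have the same type. Its other variables are called *data variables*. Their values under $\kappa$ show that they are neither tags nor members of tuples. The atom is *guarded* if $u$ occurs in a tuple, which can happen only at position $i$.

**Definition** An *action* $(M,\nu)$ is a set $M$ on which $G$ acts from the left, with a map $\nu$ from the data constants to $M$. Maps into $M$ are extended to terms by letting $f(t)$ have $f$ times the value of $t$.

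A *realization* of $Q$ in $(M,\nu)$ consists of a substitution $\tau$ and a map $m$ from the data variables to $M$. The substitution must send every tuple into $O\cup\{\bar p\}$ and every active tuple into $O$. For each guarded atom of type $i$ with code $eq(u,s,t)$, one of the following must hold:

a) $u\tau=p_i$, and $m(y)=\nu(y\kappa)$ for the variables $y$ of $s$ and $t$;

b) $u\tau=\rho$, and $m(s)=m(t)$ if the predicate is $tr$, while $m(s)\ne m(t)$ if it is $fa$.

### 3.2 Covers and Actions

**Lemma 8** *For every action $(M,\nu)$ there are a cover $X$ and an extension of $\nu$ to $H$ such that each solution $\theta$ of a regular pattern in $X$ gives a realization with $\tau=\theta$ and $m(y)=\nu(y\theta)$.*

**Proof:** Give the remaining constants and the codes arbitrary values in $M$, which determines $\nu$ on $H$. Let $X$ consist of $\Lambda$ and one atom for each code $eq(c,s,t)$, with the following predicate:

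- if $c=\rho$, it is $tr$ when $\nu(s)=\nu(t)$, and $fa$ otherwise;
- if $c=p_i$, it is the predicate that $A_i$ does not have;
- if $c=\bot$, it is $fa$;
- in all other cases it is $tr$.

A solution $\theta$ sends the tag of a guarded atom of type $i$ to $p_i$ or to $c_i$. In the first case the atom is mapped to $\hat A_i$, so $\theta$ agrees with $\kappa$ on its variables, and a) holds. In the second case $c_i=\rho$, because $X$ contains no instance of the last two blocks. Then b) holds. □

**Lemma 9** *For every cover $X$ there is a set $T_X\subseteq H$, finite if $G$ is finite, with the following property. Every regular pattern that has a realization in every action has a solution in $X$ with values in $T_X$.*

**Proof:** Suppose first that $W\mu\subseteq X$ for some block $W$. Let $\varphi$ replace $\hat x$ by $x\mu$ for each variable $x$ of $W$, and $p_i$ by $c_i$ for each $A_i\in W$. Then $\varphi$ maps $\Lambda$ into $X$, and $O\cup\{\bar p\}$ into $O$. Hence $y\mapsto\varphi(y\kappa)$ is a solution, and we take $T_X=\varphi(S)$.

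Suppose now that no block has a match in $X$. Since $X$ is a cover, it contains all atoms $tr(eq(\top,s,t))$ and $fa(eq(\bot,s,t))$. For the same reason the relation $\{(s,t)\mid (s\approx t)\in X\}$ is an equivalence relation on $H$, is preserved by the generators, and relates $w(t)$ to $t$ for every relator $w$. So $G$ acts on its classes.

Let $\nu(\hat x)$ be the class of $\hat x$, and let $M$ be the union of the orbits of these finitely many classes. Let $T_X$ consist of $S$ and one representative of each class in $M$.

Take a realization $(\tau,m)$ in $(M,\nu)$, and let $\theta$ agree with $\tau$ on the tuples. Send the tag of an unguarded atom to $\top$ if its predicate is $tr$, and to $\bot$ otherwise. Send a data variable $y$ to $y\kappa$ if it occurs in a guarded atom falling under a), and to the representative of $m(y)$ otherwise. In both cases the class of $y\theta$ is $m(y)$.

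The unguarded atoms are mapped into $X$, and the atoms under a) into $\Lambda$. The atoms under b) are mapped into $X$ because $X$ contains $s\not\approx t$ whenever it lacks $s\approx t$. □

**Lemma 10** *With an oracle for the word problem of $G$, it is decidable whether a regular pattern has a realization in every action.*

**Proof:** There are finitely many choices of $\tau$. Discard those that send the tag of a guarded atom to $\top$ or $\bot$. Each remaining choice gives a system of conditions on $m$, which we simplify.

For a data variable $y$ write $y\kappa=w_y(\hat x_y)$, and change unknowns by $m(y)=w_y\cdot m'(y)$. Condition a) becomes $m'(y)=\nu(\hat x_y)$. In condition b) the words applied to the new unknowns are exactly those in $A_i$. Relators act trivially and generators act injectively. The system therefore splits into two parts with disjoint unknowns.

- The part from $W_0$ consists of equations $f\cdot m'(y)=m'(y')$ and $m'(y)=\nu(\hat x_0)$.
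- The other part consists of plain equalities and inequalities between unknowns and values $\nu(\hat x)$.

Let $k$ be the total number of data variables and data constants. Up to isomorphism there are finitely many actions with fewer than $k$ elements. They can be listed from the presentation and tested directly.

Let $F$ be the disjoint union of $k$ copies of $G$, on which $G$ acts by left multiplication. If $|M|\ge k$, choose a map $\nu'$ into the identity elements of these copies that identifies the same data constants as $\nu$. The second part of a system is solvable in $(F,\nu')$ exactly when it is solvable in $(M,\nu)$. A solution of the first part in $(F,\nu')$ is carried to $(M,\nu)$ by an equivariant map sending $\nu'(\hat x_0)$ to $\nu(\hat x_0)$. It thus suffices to test the finitely many actions $(F,\nu')$.

In these actions the second part is decidable. For the first part, merge the unknowns that are equated with $\nu'(\hat x_0)$, and view the other equations as the labelled edges of a graph. This part is solvable in $F$ exactly when every fundamental cycle of a spanning forest has a label equal to $1$ in $G$. The oracle decides this. □

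### 3.3 Complete Expansions and Degrees

**Theorem 11 (Representation of groups by clauses)** *From a finite presentation of a group $G$ one can compute a non-tautological clause $D_G$ such that:*

*a) $\mathrm{Gen}(D_G)$ is Turing equivalent to the word problem of $G$;*

*b) $D_G$ has a complete expansion if and only if $G$ is finite, and every complete expansion has at least $|G|$ subterms.*

**Proof:** By Lemmas 4, 5, 8 and 9, a pattern is unavoidable if and only if it is regular, has a match in every partial model, and has a realization in every action. By Lemmas 6 and 10, $\mathrm{Gen}(D_G)$ is therefore decidable relative to the word problem.

For the converse let $\bar u=(u_1,\dots,u_l)$ be distinct variables, and write $u_f$ for the one at the position of $f(x_0)\approx x_0$. Given a non-empty word $w=f_n\cdots f_1$, let $V_w$ consist of all atoms $A_i\notin W_0$ with their tags replaced by $u_i$, together with
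$$tr(eq(u_{f_j},\,f_j(y_{j-1}),\,y_j))\qquad(1\le j\le n).$$
Let $Q_w$ be the test pattern of $V_w$ and $\bar u$. Let $Q'_w$ be obtained from it by identifying $y_n$ with $y_0$.

A realization of either pattern cannot open a block other than $W_0$, since condition b) cannot hold for all atoms of such a block. So it must open $W_0$, and it amounts to a solution of the equations $f_j\cdot m(y_{j-1})=m(y_j)$. By Lemmas 7, 8 and 9, $Q_w$ is always unavoidable, and $Q'_w$ is unavoidable exactly when $w$ has a fixed point in every action. The latter means that $w=1$ in $G$. This proves a).

Let $G$ be finite. We verify Lemma 3b). For a partial model, Lemma 6 provides the set $S\cup\{t\}$. For a total model including a cover $X$, Lemmas 9 and 5a) provide the set $T_X\cup S$. Hence there is a complete expansion.

Conversely, let a complete expansion have $k$ subterms. Let $X$ be the cover given by Lemma 8 for the action of $G$ on itself. By Lemma 3, every $Q_w$ has a match $\theta$ in $J_X$ with at most $k$ different values. By Lemmas 5b) and 8,
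$$\nu(y_j\theta)=f_j\cdots f_1\cdot\nu(y_0\theta).$$
So the suffixes of any word represent at most $k$ elements of $G$. Every finite subset of $G$ is represented among the suffixes of some word, and thus $|G|\le k$. □

We now use three classical results on finite presentations of groups. Every recursively enumerable (r.e.) Turing degree is the degree of a word problem (Clapham, 1964; Boone, 1966). The presentations with a decidable word problem form a $\Sigma^0_3$-complete set (Boone & Rogers, 1966). The presentations of finite groups form an r.e. set that is undecidable (Adian, 1957; Rabin, 1958).

**Corollary 12 (Degrees of generalization)**

*a) Every r.e. Turing degree is the degree of $\mathrm{Gen}(D)$ for some clause $D$.*

*b) The set of clauses $D$ with decidable $\mathrm{Gen}(D)$ is $\Sigma^0_3$-complete.*

*c) The set of clauses without a complete expansion is not r.e.*

**Proof:** Apply Theorem 11 to the three results. For the upper bound in b), note that $\mathrm{Gen}(D)$ is r.e. uniformly in $D$, and that decidability of an r.e. set is a $\Sigma^0_3$ property. □

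## 4. Clauses from Machines

Theorem 11 leaves it possible that one could at least recognize a complete expansion after finding it. This requires a test for self-saturation, and we now show that there is none.

The idea is that an unavoidable pattern has a match in any two models, and hence in their product. The product of two copies of the natural numbers is a grid. We arrange that the grid can be mapped into $\Delta$ exactly when a given machine does not halt.

### 4.1 Colouring Products

Our machines have two counters with values in the positive integers. An *instruction* is a quadruple $(q,\varepsilon,\varepsilon',q')$ with $\varepsilon,\varepsilon'\in\{-1,0,1,\mathit{test}\}$. It leads from $(q,a,b)$ to $(q',a',b')$, where $a'=a+\varepsilon\ge1$ if $\varepsilon$ is a number and $a'=a=1$ if $\varepsilon=\mathit{test}$, and likewise for $b'$. A machine *halts on* $n$ if its halting state can be reached from its initial state with counters $(n,1)$. It *halts* if it halts on $1$.

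The set of halting machines is $\Sigma^0_1$-complete, and there is a machine $\mathcal U$ that halts on a $\Sigma^0_1$-complete set of inputs (Minsky, 1967). Let $u_0$ and $u_h$ be the initial and halting states of $\mathcal U$.

Fix a machine $\mathcal M$, with initial state $q_0$ and halting state $q_h$. Add to it a new state $s$ and the instruction $(s,1,1,s)$. Take distinct constants $0$, $\omega$ and $d$, two constants $q$ and $\bar q$ for each state $q$ of $\mathcal M$ including $s$, and one constant for each state of $\mathcal U$. The *numeral* $n$ is the term $f^n(0)$. Let $B$ consist of all these constants and the numeral $1$, and fix a linear order on $B$.

**Definition** A *structure* is a set with ternary relations $Y,N$ and binary relations $Ne,Lt$. Homomorphisms preserve these relations, and products are defined coordinatewise.

Let $U\supseteq B$ be a set of ground terms closed under $f$. A relation $P\subseteq U^3$ is *admissible* if it contains the four triples
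$$(\omega,\omega,\omega),\quad (s,1,0),\quad (s,2,1),\quad (q_0,1,1)$$
and does not contain $(\omega,f(\omega),f(\omega))$. It determines a structure $\mathbf P$ on $U$ with
$$Y=P,\qquad N=\{(x,y,z)\mid (x,f(y),f(z))\notin P\},$$
in which $Ne$ and $Lt$ are inequality and the strict order on $B$.

A *window of height* $n$ is a finite structure that includes the restriction of some such $\mathbf P$ to $B\cup\{0,\dots,n\}$. It may have further elements and tuples.

We now define a finite structure $K$. Its elements, called *colours*, are the pairs in $B^2$ and four symbols $\langle-1\rangle,\langle0\rangle,\langle1\rangle,*$. The colour $\langle\varepsilon\rangle$ has *offset* $\varepsilon$, and a pair $(a,b)\in\{0,1\}^2$ has offset $a-b$. Other colours have no offset. A colour *fits* a number $\varepsilon$ if it has offset $\varepsilon$, and it fits $\mathit{test}$ if it is $(0,0)$. The *mirror* map exchanges $(a,b)$ with $(b,a)$ and $\langle\varepsilon\rangle$ with $\langle-\varepsilon\rangle$, and fixes $*$.

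In $K$, the relations $Ne$ and $Lt$ hold between pairs that are so related in both coordinates. The relations $Y$ and $N$ hold for all triples of colours except the following, and the mirror images of those in (2) and (3):

1. $Y((s,s),k,k')$, if $k'$ has an offset and $k$ does not have the same offset;
2. $Y((q,\bar q),k,k')$, if $k$ and $k'$ have offset $0$;
3. $N((q',\bar q),k,k')$, if $\mathcal M$ has an instruction $(q,\varepsilon,\varepsilon',q')$ such that $k$ fits $\varepsilon$ and $k'$ fits $\varepsilon'$;
4. $Y((q_h,\omega),k,k')$, for all $k$ and $k'$;
5. $Y((d,d),(1,1),(1,1))$ and $N((d,d),(0,0),(0,0))$.

**Lemma 13** *If $\mathcal M$ does not halt, then on every $U$ there are admissible relations $P_1,P_2$ with a homomorphism $\chi:\mathbf P_1\times\mathbf P_2\to K$.*

**Proof:** Let $P_0$ consist of the configurations reachable from $(q_0,1,1)$ and the triples $(s,n+1,n)$ for $n\ge0$. It is closed under the instructions. Let $P_1$ consist of $P_0$, the triple $(\omega,\omega,\omega)$, and all $(\bar q,x,y)$ with $(q,x,y)\notin P_0$. Let $P_2=P_1\cup\{(d,1,1)\}$.

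Put $\chi(x,y)=(x,y)$ on $B^2$. For the other pairs of numerals with $|x-y|\le1$ put $\chi(x,y)=\langle x-y\rangle$, and elsewhere put $\chi(x,y)=*$. Then $\chi(x,y)$ has offset $\varepsilon$ exactly when $x$ and $y$ are numerals with $x-y=\varepsilon$.

Clearly $Ne$ and $Lt$ are preserved. We check that no excluded triple arises.

- For (1), the $s$-triples of both relations are successor pairs, so an offset of $k'$ is shared by $k$.
- For (2), $(q,x,y)\in P_1$ and $(\bar q,x,y)\in P_2$ never hold together.
- For (3), suppose that $N(\bar q,y,y')$ holds in $\mathbf P_2$, and that $\chi(x,y)$ and $\chi(x',y')$ fit the instruction. Then $(q,y+1,y'+1)\in P_0$, and the instruction leads from it to $(q',x+1,x'+1)$. So $N(q',x,x')$ fails in $\mathbf P_1$.
- For (4), the state $q_h$ is not reachable.
- For (5), exactly one of the two relations contains $(d,1,1)$.

The mirror images are handled by symmetry. □

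For the converse we use a theorem of Greenwell and Lovász (1974).

**Theorem 14 (Colourings of powers of complete graphs)** *Let $B$ be a finite set with at least three elements. Let $\varphi:B^m\to B$ give different values to any two tuples that differ in every coordinate. Then $\varphi$ is a projection followed by a permutation of $B$.*

If $\varphi$ also preserves $Lt$, its values on constant tuples show that the permutation is the identity.

**Lemma 15** *If $\mathcal M$ halts, there is an $n_0$ such that no product $V_1\times\dots\times V_m$ of windows of height $n_0$, with $m\geq 1$, has a homomorphism to $K$.*

**Proof:** Let $n_0\ge2$ bound the counters in a halting run, and suppose that $\varphi$ is such a homomorphism. Since it preserves $Ne$, it maps $B^m$ into $B^2$. By Theorem 14 there are $i$ and $j$ with $\varphi(\bar a)=(a_i,a_j)$ on $B^m$. Note that $(\omega,\omega,\omega)$ lies in both $Y$ and $N$ in every window.

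Suppose that $i=j$. Put $\omega$ in all other coordinates. Since $V_i$ satisfies $Y(d,1,1)$ or $N(d,0,0)$, we obtain a triple excluded by (5). Hence $i\ne j$.

Let $h(x,y)$ be the image of the tuple with $x$ in coordinate $i$, $y$ in coordinate $j$, and $\omega$ elsewhere. Then $h:V_i\times V_j\to K$ preserves $Y$ and $N$, and is the identity on $B^2$. Let $V_i$ and $V_j$ come from the admissible relations $P_1$ and $P_2$. Call $n\le n_0$ *correct* if $h(x,y)$ has offset $x-y$ for all numerals $x,y\le n$ with $|x-y|\le1$.

*Claim.* Let $n$ be correct and $1\le a,b\le n$. If an instruction leads from $(q,a,b)\in P_1$ to $(q',a',b')$, then $(q',a',b')\in P_1$. The same holds for $P_2$.

Indeed, $h(a,a)$ and $h(b,b)$ have offset $0$, so $(\bar q,a,b)\notin P_2$ by (2). Thus $N(\bar q,a-1,b-1)$ holds in $V_j$. The colours $h(a'-1,a-1)$ and $h(b'-1,b-1)$ fit the instruction. By (3), $N(q',a'-1,b'-1)$ fails in $V_i$, and so $(q',a',b')\in P_1$. The mirror images give the claim for $P_2$.

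We next show by induction on $n$, for $1\le n\le n_0$, that $n$ is correct and that $(s,x,x-1)\in P_1\cap P_2$ for $1\le x\le n$. This is clear for $n=1$. Assume it for some $n<n_0$. Then $(s,n+1,n)$ lies in both relations, by admissibility if $n=1$ and by the claim otherwise. For $1\le x,y\le n+1$ we therefore have
$$Y((s,s),\,h(x,y),\,h(x-1,y-1))$$
in $K$. By (1), $n+1$ is correct.

The claim now puts the whole halting run in $P_1$. Its last configuration, together with $(\omega,\omega,\omega)\in P_2$, contradicts (4). □

**Lemma 16** *Suppose that $\mathcal M$ halts. Then from $n\ge1$ one can compute a finite structure $\Pi_n$ such that:*

*a) $\Pi_n$ has no homomorphism to $K$;*

*b) if $\mathcal U$ halts on $n$, then $\Pi_n$ has a homomorphism to $\mathbf P$ for every admissible $P$;*

*c) otherwise there is on every $U$ an admissible $P$ such that $\Pi_n$ has no homomorphism to $\mathbf P$.*

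**Proof:** A *violation* is one of the following lists of tuples, over $B$ and some new elements.

- $Y(s,x,y)$ and $N(s,x,y)$.
- $Y(s,x_1,x_0),\dots,Y(s,x_{n-1},x_{n-2})$ and $N(u_0,x_{n-1},0)$, where $x_0$ is $0$.
- For an instruction $(u,\varepsilon,\varepsilon',u')$ of $\mathcal U$, the tuples $Y(u,x,y)$ and $N(u',x',y')$, linked as follows. If $\varepsilon=1$, then $x'$ is $x$. If $\varepsilon=0$, add $Y(s,x,x')$. If $\varepsilon=-1$, add $Y(s,x,x'')$ and $Y(s,x'',x')$. If $\varepsilon=\mathit{test}$, then $x$ is $1$ and $x'$ is $0$. The elements $y$ and $y'$ are linked in the same way according to $\varepsilon'$.
- $Y(u_h,x,y)$.

A violation *occurs* in $\mathbf P$ if its tuples can be mapped into $\mathbf P$ by a map that fixes $B$. If none occurs, then $P$ contains all triples $(s,a+1,a)$ and all configurations reachable from $(u_0,n,1)$, and none of these has state $u_h$. So $\mathcal U$ does not halt on $n$. Conversely, if $\mathcal U$ does not halt on $n$, these triples and the four required ones form an admissible relation $P^*$ in whose structure no violation occurs.

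There are finitely many restrictions of structures $\mathbf P$ to $B\cup\{0,\dots,n_0\}$, and they do not depend on $n$. Form the union of each of them with each violation, and let $\Pi_n$ be the product of all these windows. Part a) is Lemma 15. If $\mathcal U$ halts on $n$, every $\mathbf P$ receives a homomorphism from some factor, which gives b).

For c), suppose that $\varphi:\Pi_n\to\mathbf P^*$ is a homomorphism. By Theorem 14 it agrees on tuples over $B$ with the projection to some coordinate $i$. Putting $\omega$ in all other coordinates shows that the violation in the $i$th factor occurs in $\mathbf P^*$, a contradiction. □

### 4.2 The Construction

We place $K$ inside a frame. A pattern should be able to distinguish the cases $\bar t\in P$ and $\bar t\notin P$ for terms generated from $B$. It must not be able to do so for the colours, since that could create new generalizations. Five auxiliary blocks confine the case distinction accordingly.

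The *object language* has the function symbols $f$ (unary) and $g$ (ternary), the unary predicates $in,in_1,in_2,in_3,yes,no$, and the binary predicates $ne,lt$. For a structure $V$, let $\mathrm{lit}(V)$ consist of the atoms
$$yes(g(x,y,z)),\quad no(g(x,f(y),f(z))),\quad ne(x,y),\quad lt(x,y)$$
for the tuples in $Y$, $N$, $Ne$ and $Lt$ respectively. The *blocks* are
$$\begin{aligned}
W_0&=\{yes(g(x,x,x)),\ no(g(x,f(x),f(x))),\ ne(x,x),\ lt(x,x)\},\\
W_i&=\{in(x_i),\ \neg in_i(g(x_1,x_2,x_3))\}\qquad(i=1,2,3),\\
W_4&=\{in(x),\ \neg in(f(x))\}, \text{ and}\\
W_5&=\{in_1(x),\ in_2(x),\ in_3(x),\ \neg yes(x),\ \neg no(x)\}.
\end{aligned}$$

Let $\hat W_j$ be $W_j$ with its variables replaced by distinct new constants. Let $K_0=\mathrm{lit}(K)$, with the colours as new constants. For $j\ge1$, call the variable common to all literals of $W_j$ its *centre*. Take a new constant $c_L$ for each $L\in W_j$. Let $K_j$ consist of all instances over these constants of literals $L\in W_j$ in which the centre is not replaced by $c_L$. Finally, let $Z_j$ be the set of constants in $\hat W_j\cup K_j$.

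Literals of $\hat W_j\cup K_j$ with the same predicate and sign differ only in their constants.

**Lemma 17** *Let $j\ge1$. Then $W_j$ has no match in $K_j$. A set of object literals without constants that has a match $\kappa$ in $\hat W_j$ either includes an instance of $W_j$ or has a match in $K_j$.*

**Proof:** If the centre is sent to $c_L$, the literal $L$ is not sent into $K_j$. This proves the first statement.

For the second, consider a variable $y$ that $\kappa$ sends to the constant of the centre. If for every $L\in W_j$ it occurs in a literal that is mapped to the copy of $L$, these literals form an instance of $W_j$. Otherwise send $y$ to $c_L$ for a missing $L$. Send every other variable $y$ to $y\kappa$ with all constants replaced by $c_{L'}$, where $L'$ is the first literal of $W_j$. Such variables occur only in negative literals, and $L'$ is positive, so we obtain a match in $K_j$. □

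Let $A$ consist of the following ground atoms:

- $in(b)$ for the constants $b\in B$;
- the true $ne$-atoms and $lt$-atoms on $B$;
- $yes(g(\bar t))$ for the four triples $\bar t$ required of an admissible relation;
- $no(g(\omega,f(\omega),f(\omega)))$.

Let $\mathit{All}$ be the set of all ground object literals, of both signs, over the constants of $B$ and the $Z_j$, whose arguments have depth at most three. Here constants have depth zero. This finite set includes $A$ and every $\hat W_j$ and $K_j$.

Each object predicate $r$ now becomes a code symbol with an extra first argument, its *tag*. For a pair $\pi=(u,u')$ put
$$[r(\bar t)]_\pi=tr(r(u,\bar t)),\qquad [\neg r(\bar t)]_\pi=fa(r(u',\bar t)).$$
Take pairs $\pi_j=(p_j,p'_j)$ and $\delta_j=(k_j,k'_j)$ of distinct new constants, and new constants $\rho$ and $\top$. Write $\boldsymbol\rho$ for $(\rho,\rho)$. Define
$$\Lambda=[A]_{\boldsymbol\rho}\ \cup\ [\mathit{All}]_{(\top,\top)}\ \cup\ \bigcup_{j=0}^5\big([\hat W_j]_{\pi_j}\cup[K_j]_{\delta_j}\big).$$
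Consider the concatenations of six pairs, numbered $0$ to $5$, in which pair $j$ is $\pi_j$, $\delta_j$ or $\boldsymbol\rho$. Let $\bar p=\pi_0\cdots\pi_5$, and let $O$ consist of all the others. Let $D_{\mathcal M}$ be the clause of this frame.

For an admissible relation $P$ on $H$ we define an interpretation $I_P$ of the object predicates on $H$.

- $in$ holds of $f^n(b)$ for $b\in B$ and $n\ge0$, and of $f^n(c)$ for $c\in Z_4$ and $n\ge1$.
- $in_i$ holds of $g(t_1,t_2,t_3)$ if $in(t_i)$ holds or one of $t_1,t_2,t_3$ is in $Z_i$.
- A term $g(\bar t)$ that satisfies $in_1$, $in_2$ and $in_3$ satisfies $yes$ if $\bar t\in P$, and $no$ otherwise. The constants in $Z_5$ satisfy both $yes$ and $no$.
- $ne$ and $lt$ are inequality and the strict order on $B$.

No other atom is true. All atoms of $A$ are true in $I_P$.

The cover $X_P$ consists of $\Lambda$ and one atom for each code $r(c,\bar t)$. If $c=\rho$, its predicate is $tr$ or $fa$ according to whether $r(\bar t)$ is true or false in $I_P$. If $c$ is some $p_j$ or $k_j$, its predicate is $fa$. Otherwise it is $tr$. For every ground object literal $L$ we then have:

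(†) $[L]_{\boldsymbol\rho}\in X_P$ exactly when $L$ is true in $I_P$; $[L]_{\pi_j}\in X_P$ exactly when $L\in\hat W_j$; and $[L]_{\delta_j}\in X_P$ exactly when $L\in K_j$.

**Lemma 18** *a) For $j\ge1$, no instance of $W_j$ is true in $I_P$.*

*b) Let $L$ be an object literal without constants such that $L\kappa\in\hat W_j$, and let $y$ be a variable of $L$. Suppose that $y\theta$ arises from $y\kappa$ by replacing each occurrence of a constant by a member of $Z_j$. Then the ground instance $L\theta$ is false in $I_P$.*

**Proof:** Part a) is immediate from the definition of $I_P$. For b) we go through the blocks.

For $j\in\{1,2,3\}$, the members of $Z_j$ do not satisfy $in$, and a $g$-term with an argument in $Z_j$ satisfies $in_j$. For $j=4$ and $c\in Z_4$, $in(c)$ is false and $in(f(c))$ is true. For $j=5$, the members of $Z_5$ satisfy $yes$ and $no$, and satisfy no $in_i$.

For $j=0$ it suffices to show that no true atom with predicate $yes$, $no$, $ne$ or $lt$ contains a constant of $Z_0$. Only terms $g(t_1,t_2,t_3)$ satisfying all three $in_i$ need attention. If exactly $k$ of the arguments fail to satisfy $in$, then $k$ of the disjoint sets $Z_1,Z_2,Z_3$ are represented among the arguments. Members of these sets do not satisfy $in$. Hence every argument satisfies $in$ or belongs to $Z_1\cup Z_2\cup Z_3$, and so contains no constant of $Z_0$. □

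### 4.3 Undecidability of Self-saturation

**Theorem 19 (Inseparability of the extreme cases)** *From a two-counter machine $\mathcal M$ one can compute a non-tautological clause $D_{\mathcal M}$, over a fixed finite set of predicate and function symbols, such that:*

*a) if $\mathcal M$ does not halt, every clause that implies $D_{\mathcal M}$ $\theta$-subsumes it;*

*b) if $\mathcal M$ halts, $\mathrm{Gen}(D_{\mathcal M})$ is $\Sigma^0_1$-complete.*

**Proof:** Only the constants of $\Delta$ vary with $\mathcal M$ among its symbols, and they become variables of $D_{\mathcal M}$.

a) Let $Q$ be unavoidable. By Lemma 4 it is regular, so it has a weak solution $\kappa$ in $\Lambda$. By Lemma 5a) and Proposition 1, it suffices to find a solution in $\Lambda$. Take $P_1$, $P_2$ and $\chi$ from Lemma 13 with $U=H$. By Lemma 5b), $Q$ has solutions $\theta_1$ in $X_{P_1}$ and $\theta_2$ in $X_{P_2}$.

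*Components.* As in section 3, the tag of each atom of $Q_c$ is a variable. The other variables of the atom are *data variables*, and are neither tags nor members of tuples. The atom is *guarded* if its tag occurs in a tuple. Form a graph on the variables of the tuples and the guarded atoms. Join two variables if they occur in the same guarded atom, or form one of the six pairs of a tuple. For a connected component $\Gamma$, let $\mathcal L_\Gamma$ be the set of object literals coded by its guarded atoms.

Each of the thirteen pairs $\boldsymbol\rho,\pi_j,\delta_j$ has its own tags and its own data constants in $\Lambda$. So $\kappa$ uses a single one of these pairs on each component. We say that $\Gamma$ *belongs to block* $j$ if this pair is $\pi_j$. In that case the tuple variables of $\Gamma$ occur only in pair $j$ of tuples. Those in first position are tags of $tr$-atoms only, and those in second position are tags of $fa$-atoms only. Thus (†) applies to the images of the atoms of $\Gamma$ under $\theta_1$ and $\theta_2$.

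We claim that each of $\theta_1,\theta_2$ also uses a single pair on such a component. It is enough to consider two guarded atoms that share a data variable $y$. They cannot receive $\pi_j$ and $\delta_j$, because $\hat W_j$ and $K_j$ have no constant in common. If one receives $\pi_j$ or $\delta_j$, the value of $y$ has the form described in Lemma 18b), so the other cannot receive $\boldsymbol\rho$. This proves the claim.

*The solution.* Define $\theta$ as follows. If $\Gamma$ belongs to block $j$ and $\mathcal L_\Gamma$ has a match in $K_j$, use that match on the data variables of $\Gamma$, and send its pairs to $\delta_j$. Send the tags of unguarded atoms to $\top$. On all other variables use $\kappa$.

The values of a data variable under $\theta$ and $\kappa$ differ only in their constants. The unguarded atoms are therefore mapped into $[\mathit{All}]_{(\top,\top)}$, and $\theta$ is a weak solution in $\Lambda$.

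Suppose that $\theta$ sends an active tuple to $\bar p$. Then pair $j$ of this tuple lies in a component $\Gamma_j$ that belongs to block $j$, and $\mathcal L_{\Gamma_j}$ has no match in $K_j$. So neither $\theta_1$ nor $\theta_2$ uses $\delta_j$ on $\Gamma_j$. For $j\ge1$, Lemma 17 shows that $\mathcal L_{\Gamma_j}$ includes an instance of $W_j$. By Lemma 18a), neither uses $\boldsymbol\rho$ there. Since both send the tuple into $O$, both use $\boldsymbol\rho$ on $\Gamma_0$.

We derive a contradiction by matching $\mathcal L_{\Gamma_0}$ in $K_0$. If $y\kappa$ is the constant of $\hat W_0$, send $y$ to $\chi(y\theta_1,y\theta_2)$. Send any other data variable $y$ to $y\kappa$ with that constant replaced by $*$.

A literal with variables of the first kind only has one of the four forms used in $\mathrm{lit}$. It is true in $I_{P_1}$ under $\theta_1$ and in $I_{P_2}$ under $\theta_2$. It thus describes a tuple of $\mathbf P_1\times\mathbf P_2$, and is mapped into $K_0$ because $\chi$ is a homomorphism. Any other literal becomes $yes(g(*,*,*))$, or $no(g(k,f(k'),f(k'')))$ with $k'=*$ or $k''=*$. None of the corresponding triples is excluded from $K$. So we have a match in $K_0$, which is the contradiction. Hence $\theta$ is a solution.

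b) The set $\mathrm{Gen}(D_{\mathcal M})$ is r.e. Let $\bar u$ be the concatenation of six pairs $\xi_0,\dots,\xi_5$ of distinct variables. Regard the elements of the structure $\Pi_n$ of Lemma 16 as variables, and rename the variables of the blocks apart. Let $Q_n$ be the test pattern of
$$[\mathrm{lit}(\Pi_n)]_{\xi_0}\cup[W_1]_{\xi_1}\cup\dots\cup[W_5]_{\xi_5}$$
and $\bar u$. Each of the six parts can be mapped into $\Lambda$, independently of the others, with $\xi_j$ sent to $\pi_j$. We show that $Q_n$ has a solution in every cover exactly when $\mathcal U$ halts on $n$. By Lemma 7 this proves b).

Let $\mathcal U$ halt on $n$, and let $X$ be a cover. Say that $X$ *asserts* $L$ if $[L]_{\boldsymbol\rho}\in X$. It asserts all of $A$, and it asserts each ground object atom or its negation. If it asserts an instance of some $W_j$ with $j\ge1$, we obtain a solution by sending $\xi_j$ to $\boldsymbol\rho$.

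Otherwise let $U$ be the closure of $B$ under $f$. By $W_4$, $X$ asserts $in(t)$ for all $t\in U$. By $W_1$, $W_2$, $W_3$ and $W_5$, it asserts $yes(g(\bar t))$ or $no(g(\bar t))$ for all $\bar t\in U^3$. Let $P$ consist of the triples $\bar t\in U^3$ other than $(\omega,f(\omega),f(\omega))$ for which it asserts $yes(g(\bar t))$. Then $P$ is admissible, and $X$ asserts all of $\mathrm{lit}(\mathbf P)$. Lemma 16b) gives a solution that sends $\xi_0$ to $\boldsymbol\rho$.

If $\mathcal U$ does not halt on $n$, take $P$ on $H$ from Lemma 16c). A solution in $X_P$ must send some $\xi_j$ to $\delta_j$ or $\boldsymbol\rho$. For $j\ge1$ this is impossible by (†) and Lemmas 17 and 18a). For $j=0$ it would give a homomorphism from $\Pi_n$ to $K$ or to $\mathbf P$, contrary to Lemma 16. □

**Corollary 20 (No effective criterion)** *No r.e. set of clauses contains all self-saturated clauses and only clauses $D$ with decidable $\mathrm{Gen}(D)$. The set of self-saturated clauses is $\Pi^0_1$-complete. The set of clauses that have a complete expansion is neither r.e. nor co-r.e.*

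**Proof:** A set as in the first statement contains $D_{\mathcal M}$ exactly when $\mathcal M$ does not halt, so it is $\Pi^0_1$-hard. Both sets in the other statements are of this kind. Self-saturation is a $\Pi^0_1$ property, since implication is r.e. and $\theta$-subsumption is decidable. The remaining assertion is Corollary 12c). □

The last corollary concerns a learner that expands an example until T-implication yields nothing new. However the term sets are computed, this stopping rule is unsound.

**Corollary 21 (False convergence of T-implication)** *Let an algorithm assign a term set $T(D)$ to every clause $D$. Then there is a clause $D$ such that $C\preceq D$ whenever $C\Rightarrow_{T(D)}D$, although $\mathrm{Gen}(D)$ is undecidable.*

**Proof:** By Lemma 2, the set of machines $\mathcal M$ for which $D=D_{\mathcal M}$ satisfies $E_{T(D)}\preceq D$ is decidable. Since $E_{T(D)}\Rightarrow D$, Theorem 19a) shows that this set contains every non-halting machine. It must therefore contain a halting machine as well, and the clause of that machine is as required. □

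## 5. Concluding Remarks

We have examined how far implication can be reduced to $\theta$-subsumption for a given clause. Section 2 showed that a complete expansion exists exactly when some term set makes T-implication exact, and introduced frames as a means of describing all generalizations of a clause.

Section 3 established the following:

1. Every finitely presented group is represented by a clause, which has a complete expansion exactly when the group is finite.

2. The set of generalizations of a single clause can have any r.e. Turing degree.

3. Whether this set is decidable is a $\Sigma^0_3$-complete problem.

Section 4 established the following:

1. It is undecidable whether a clause has a proper indirect root, even if it is known either to have none or to have an undecidable set of them.

2. No effective proof system can certify all self-saturated clauses, or all clauses that have a complete expansion. By section 3, the same holds for the clauses that have no complete expansion.

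3. No computable choice of term sets makes T-implication a reliable test for the completeness of an expansion.

It follows that every decidable condition which guarantees a complete expansion omits some clauses that need no expansion at all. Language restrictions, as proposed by Idestam-Almquist (1995) for reasons of efficiency, are therefore needed in principle as well.

Two questions remain. Our clauses have fifteen positive literals, all function-free, and we do not know whether the results hold for definite clauses. Also, the existence of a complete expansion is a $\Sigma^0_2$ property. We have shown that it lies in neither $\Sigma^0_1$ nor $\Pi^0_1$, but not that it is $\Sigma^0_2$-complete.
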